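# Function Values Cost Twice the Bits: Sharp Precision Thresholds for Quantized Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A zeroth-order (ZO) method that runs through a low-bit model sees the loss only on a fixed product grid. Without smoothness, treating the rounding as noise gives guarantees only when the bit-width grows with the logarithm of the dimension. We determine how many bits are really needed. Consider convex losses on a $d$-dimensional cube that are Lipschitz in the normalized $\ell_p$ norm, $2\le p\le\infty$. In high dimension, reaching error $\varepsilon$ with polynomially many queries takes

$$2\log_2(1/\varepsilon)+\log_2\min\{p,\ln d\}\pm O(1)$$

bits per coordinate. A subgradient method needs only $\log_2(1/\varepsilon)$. The lower bound holds for every scalar codebook and every adaptive query rule. In the Euclidean case the bit-width is independent of $d$, and it is attained with $O(d/\varepsilon^2)$ stochastic queries and no high-precision copy of the weights. We also find the leading constant. On a uniform grid with $N$ cells, the query complexity jumps from linear to exponential in $d$ at error $(1+o(1))/(2\sqrt N)$. Companding improves this constant but saves at most one bit. Without convexity, even approximate stationarity requires about $\frac12\log_2 d$ bits on the uniform grid.

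## 1 Introduction

Forward-only training is attractive because it can run at the memory cost of inference [2], and quantized forward passes lower that cost further [3]. Shu and Zhu [1] pointed out that the quantizer then becomes part of the measurement. Their method, CAQ-ZO, places both ends of each finite difference on the grid of a companding quantizer, so that no query is rounded. Their analysis assumes smoothness and leaves a stationarity floor that grows with the dimension. It concerns one query rule. The question underneath it concerns all of them: how accurately can a loss be minimized from its values on a $b$-bit grid, and how much does the codebook matter?

The question is hardest when the loss has kinks, as hinge losses, maxima and norms do. Neighboring grid values then need not determine even an approximate subgradient. The general remedy is to regard rounding as adversarial noise in the function values. For Euclidean Lipschitz convex problems of unit diameter, the worst-case tolerable noise is $\max\{\varepsilon^2/\sqrt d,\varepsilon/d\}$, up to logarithms [4]. In high dimension this route asks for $2\log_2(1/\varepsilon)+\frac12\log_2d$ bits. At $d=10^9$ the second term alone is 15 bits.

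We show that the second term can be removed and the first cannot. Grid values are exact values of a convex function. Consequently, the sign of the error of a one-cell difference is known, and averaging over randomly chosen cells makes these errors small in every dimension. On the other hand, many coordinates of a high-dimensional grid point share a level. An adversary can use these ties to hide the minimizer.

**Contributions.** Let $N$ be the number of cells per coordinate and let $p_*=\min\{p,\ln d\}$. First, we give a two-point method, Edge-ZO, that works on any codebook and reaches error $O(\sqrt{p_*/N})$ on the uniform one (Theorem 1). Second, we prove a matching lower bound for all codebooks and algorithms (Theorem 2). Third, for $p=2$ we determine the exact leading constant for the uniform grid and a family of companders, and the constant within $\sqrt2$ for every compander (Theorem 3). Fourth, we show that a dimension-free bit-width is impossible for general Lipschitz losses (Theorem 4). All results are worst-case statements about a fixed scalar codebook.

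## 2 Preliminaries

### 2.1 Problem Setup

Throughout, $d\ge8$ and $p\in[2,\infty]$. Inner products and norms are normalized:

$$\langle u,v\rangle=\frac1d\sum_iu_iv_i,\qquad \|v\|_p=\Big(\frac1d\sum_i|v_i|^p\Big)^{1/p},\qquad\|v\|=\|v\|_2 .$$

The cube $[0,1]^d$ has diameter one in each of these norms. Let $\mathcal F_p$ be the class of convex functions on $\mathbb R^d$ that are 1-Lipschitz for $\|\cdot\|_p$. The goal is to minimize $F\in\mathcal F_p$ over the cube, and $F_\star$ denotes the minimum.

Subgradients are taken with respect to $\langle\cdot,\cdot\rangle$. They satisfy $\|g\|_q\le1$, where $1/p+1/q=1$, and hence $\|g\|\le d^{1/2-1/p}$.

### 2.2 Codebooks and Grid Queries

A *codebook* is a set $\mathcal C=\{0=c_0<\dots<c_N=1\}$. Its bit-width is $b=\log_2(N+1)$. Its *cells* are the intervals $[c_{j-1},c_j]$, with largest length $h$ and smallest length $h_{\min}$. We write $Q$ for coordinatewise rounding to the nearest level.

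A *compander* is a $C^1$ bijection $\phi$ of $[0,1]$ with $\phi'>0$. It defines the codebooks $\mathcal C_{\phi,N}=\{\phi^{-1}(j/N):0\le j\le N\}$.

An algorithm may be randomized and adaptive. It queries exact values of $F$ at no more than $T$ points of $\mathcal C^d$ and returns $\hat x\in\mathcal C^d$. The minimax error is

$$\mathcal E_p(\mathcal C,d,T)=\inf_{\text{algorithms}}\ \sup_{F\in\mathcal F_p}\ \mathbb E F(\hat x)-F_\star .$$

Allowing off-grid outputs would change this by at most $h/2$. Our lower bounds hold in this noiseless model. Our upper bounds also hold under the following weaker access.

**Assumption 1 (Stochastic Two-Point Access).** $F=\mathbb E_\xi f(\cdot;\xi)$, with $f(\cdot;\xi)\in\mathcal F_p$ almost surely. Each round evaluates $f(\cdot;\xi)$ at two grid points, using one fresh sample $\xi$.

## 3 One-Step Stencils Can Stall at Any Precision

Placing the queries on the grid does not by itself make them informative. Take the uniform codebook with $N$ even, put $w=x-\frac12\mathbf 1$, and let

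$$F(x)=w_2-w_1+2(w_1-2w_2-h)_+ .$$

This function is convex, and its Lipschitz constant does not depend on $N$. It equals $0$ when $(w_1,w_2)=\pm(h,h)$ and $2h$ when $(w_1,w_2)=\pm(h,-h)$. Every one-step Rademacher difference at the center therefore vanishes, and CAQ-ZO started there never moves. Yet $F$ is $0$ at the center and $-1/4$ at $(w_1,w_2)=(1/2,1/4)$. The example lies outside the smoothness assumption of [1]. It shows that without this assumption, adding bits does not repair the stencil.

What a grid difference does provide is a one-sided bound. For grid points $z,z'$ that differ only in coordinate $i$, define the *edge slope*

$$D(z,z')=d\,\frac{F(z')-F(z)}{z_i'-z_i}.$$

For any subgradients $g(z)$ and $g(z')$, convexity gives

$$g_i(z)\le D(z,z')\le g_i(z')\qquad\text{if }z_i<z_i'. \tag{1}$$

Both of our upper bounds are built from this inequality.

## 4 Edge-ZO: Dithered Edge Queries

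Edge-ZO draws a random grid box near the iterate, picks a random vertex of the box, and measures the slope along one edge at that vertex. Suppose $p_*h\le1/4$, and set

$$n=\big\lfloor\sqrt{p_*/h}\big\rfloor,\qquad v_k=\frac{\min\{k,2n+1-k\}^{p_*}}{S}\quad(0\le k\le 2n+1),$$

where $S$ makes the $v_k$ sum to one. Note that $2n\le1/h\le N$.

> **Algorithm 1: Edge-ZO.** Start at any $x_0\in\mathcal C^d$. For $t=0,\dots,T-1$:
>
> 1. For each coordinate $i$, fix $2n$ consecutive cells whose union contains $x_{t,i}$. Select the $k$th of them with probability $v_k$, and let $Z_{t,i}$ be a uniformly random endpoint of the selected cell. Do this independently over $i$.
> 2. Draw $I$ uniformly from $\{1,\dots,d\}$. Obtain $Z_t'$ from $Z_t$ by moving coordinate $I$ to the other endpoint of its cell.
> 3. Evaluate $f(\cdot;\xi_t)$ at $Z_t$ and $Z_t'$. With $D$ the edge slope of this sample, set $\hat g_t=d\,D(Z_t,Z_t')\,e_I$.
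> 4. Let $x_{t+1}$ be the projection of $x_t-\eta\hat g_t$ onto the cube.
> 5. *(Grid-state variant.)* Round $x_{t+1,I}$ without bias to the two endpoints of its cell.
>
> Return $Z_t$ for a uniformly random $t$.

On a uniform grid the base point is dithered over about $\sqrt{p_*N}$ cells, while the difference spans a single cell. The dither is drawn on level indices, that is, in the compander coordinate. The slope and the update are computed in weight space, where the loss is convex.

## 5 Theoretical Guarantees and Matching Limits

The proofs are in Appendix B.

**Theorem 1 (Guarantee for Every Codebook).** *Suppose Assumption 1 holds and $p_*h\le1/4$. With the step size given in Appendix B.2, Edge-ZO satisfies*

$$\mathbb EF(\hat x)-F_\star\le d^{\,1-1/p}\sqrt{2/T}+8\sqrt{p_*h}.$$

*For $p=2$ the grid-state variant satisfies the same bound.*

If $p_*h>1/4$, every point of the cube satisfies this bound. For $p=2$ the first term is $\sqrt{2d/T}$, which has the optimal order known for unquantized stochastic two-point methods [6, 7]. The second term does not involve $d$. In the grid-state variant, the iterate and both queries are all $b$-bit vectors.

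**Theorem 2 (No Codebook or Query Rule Does Better).** *There is a universal constant $c>0$ such that every codebook $\mathcal C$ with $N$ cells satisfies*

$$\mathcal E_p(\mathcal C,d,T)\ge c\min\Big\{1,\sqrt{\frac{p_*}N}\Big\}\qquad\text{whenever}\qquad T+1\le\frac12\exp\Big(\frac{c\max\{e^{-p}d,\sqrt d\}}N\Big).$$

The two theorems determine the bit-width. Let $d^{-1/5}\le\varepsilon<c$. A uniform grid with $N=O(p_*/\varepsilon^2)$ reaches error $\varepsilon$ with polynomially many queries. Any codebook with $N<c^2p_*/\varepsilon^2$ needs $\exp(\Omega(d^{1/10}/\ln d))$ queries. So the least sufficient bit-width is

$$b=2\log_2(1/\varepsilon)+\log_2\min\{p,\ln d\}\pm O(1). \tag{2}$$

For comparison, the uniform grid always contains a point with error at most $1/(2N)$. A subgradient oracle on the same grid approaches that error with polynomially many queries (Appendix B.1). Thus storage and first-order training need only $\log_2(1/\varepsilon)$ bits. The remainder of (2) is the cost of having only function values.

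For the leading constant in the Euclidean case, define

$$K_+(\phi)=\max_{0\le x\le1}\frac{x(1-x)}{\phi'(x)},\qquad K_-(\phi)=\max_{0\le x\le1}\frac{\min\{x,1-x\}}{2\phi'(x)}.$$

These satisfy $K_-\le K_+\le2K_-$. They are equal whenever the first maximum is attained at $x=1/2$.

**Theorem 3 (Sharp Threshold for Companders).** *Fix a compander $\phi$ and $\alpha\in(0,1)$. For every sufficiently large $N$ there are $A,\gamma>0$, depending only on $\phi,\alpha,N$, such that*

$$\mathcal E_2(\mathcal C_{\phi,N},d,Ad)\le(1+\alpha)\sqrt{K_+(\phi)/N}\qquad\text{for all }d,$$

$$\mathcal E_2(\mathcal C_{\phi,N},d,e^{\gamma d})\ge(1-\alpha)\sqrt{K_-(\phi)/N}\qquad\text{for all sufficiently large }d.$$

For the uniform grid, $K_+=K_-=1/4$. Error slightly above $1/(2\sqrt N)$ therefore takes $O(d)$ queries, and error slightly below it takes $e^{\Omega(d)}$.

The uniform grid minimizes the worst-case rounding error, but it is not optimal for ZO. For $0<\lambda\le1$, the compander with $\phi'(x)=\lambda+6(1-\lambda)x(1-x)$ has $K_+=K_-=1/(6-2\lambda)$. As $\lambda\to0$, it reaches the same accuracy with a third fewer levels. The possible gain is limited. Integrating $K_-\phi'(x)\ge\frac12\min\{x,1-x\}$ gives $K_-\ge1/8$, so asymptotically no compander saves more than one bit.

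**Theorem 4 (Nonconvex Losses Need Dimension-Dependent Precision).** *Suppose $T+1\le\frac14\exp(dh_{\min}^2/512)$. For every algorithm with $T$ grid queries, there are a function $F$ that is 1-Lipschitz for $\|\cdot\|$ and a point $y\in[0,1]^d$ with the following property. With probability at least $1/2$,*

$$\langle g,\hat x-y\rangle\ge1/6$$

*for every $g$ in the convex hull of all Clarke subgradients of $F$ on $\mathbb R^d$.*

The output is then far from stationary over the cube, even in Goldstein's relaxed sense and with an arbitrary radius. On the uniform grid, avoiding this with polynomially many queries requires $b\ge\frac12\log_2d-O(\log\log d)$.

## 6 Conclusion

For Lipschitz convex losses, quantized forward passes need twice as many bits as storage does. The dimension adds nothing in the Euclidean case and $\log_2\ln d$ bits in the maximum norm. No scalar codebook or query rule improves this law.

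The lower bounds concern the regime in which $d$ is much larger than $N$. They do not cover vector codebooks or grids that are rescaled between queries. The constants in Theorems 1 and 2 are not optimized, and Theorem 3 is asymptotic in $N$, so the results make no numerical prediction for a particular 4-bit format. The exact constant when $K_-<K_+$ remains open.

## References

[1] Y. Shu and Z. Zhu. Compander-aligned query geometry for quantized zeroth-order optimization. arXiv:2605.10673, 2026.

[2] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

[3] J. Zhou et al. QuZO: Quantized zeroth-order fine-tuning for large language models. 2025.

[4] Y. Li and A. Risteski. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.

[5] Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.

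[6] J. Duchi, M. Jordan, M. Wainwright and A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inf. Theory, 2015.

[7] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. JMLR, 2017.

[8] Y. T. Lee, A. Sidford and S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.

[9] J. van Apeldoorn, A. Gilyén, S. Gribling and R. de Wolf. Convex optimization using quantum oracles. Quantum, 2020.

[10] J. Larson, S. Leyffer, P. Palkar and S. Wild. A method for convex black-box integer global optimization. J. Global Optim., 2021.

[11] A. Basu, H. Jiang, P. Kerger and M. Molinaro. Information complexity of mixed-integer convex optimization. arXiv:2308.11153, 2023.

[12] H. Zhang, Z. Zheng and J. Lavaei. Gradient-based algorithms for convex discrete optimization via simulation. arXiv:2010.16250, 2020.

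[13] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[14] H. Zhang, C. Zhang, Z. Qi and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

[15] T. Loginov et al. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

[16] M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. Candès. SLOPE: adaptive variable selection via convex optimization. Ann. Appl. Stat., 2015.

[17] S. Gupta, A. Agrawal, K. Gopalakrishnan and P. Narayanan. Deep learning with limited numerical precision. ICML, 2015.

[18] W. R. Bennett. Spectra of quantized signals. Bell Syst. Tech. J., 1948.

## Appendix A: Related Work

The grid oracle, and the idea of forming perturbations in the compander coordinate, are taken from Shu and Zhu [1]. They bound the stationarity of one method on smooth, possibly nonconvex losses. We study the minimax optimality gap without smoothness, so neither set of theorems contains the other.

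The closest general guarantees come from approximately convex optimization [4, 5]; see [15] for recent work on smooth classes. These results allow arbitrary bounded errors in the values, and the tolerable error decays polynomially with $d$. Theorem 1 shows that errors caused by rounding the input do not have this cost. Recent exact-value lower bounds [13, 14] allow queries anywhere in the domain, so they limit the rate of convergence and give no error floor.

Taking a short difference at a widely randomized base point is an established idea. It appears in the double smoothing of Duchi et al. [6] and in the membership-oracle reductions of [8, 9]. In those analyses the ratio of the two scales is polynomial in $d$. The new step here is identity (4), which removes that dependence and applies on an irregular grid.

Work on integer convex minimization competes with the best lattice point. Larson et al. [10] use secant underestimators that are valid on parts of the domain, and the general constrained problem has exponential information complexity [11]. Polynomial algorithms exist under additional structure such as $L^\natural$-convexity [12]. We assume only ordinary convexity and determine the additive error that can be reached efficiently.

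Our lower bounds use the standard device of a random instance that agrees with a fixed function at typical points, as in [4, 5]. Here the convex instances must agree exactly at grid points, with no allowance for noise. We also use the sorted $\ell_1$ norm [16] and stochastic rounding [17]. Theorem 3 is in the spirit of high-resolution quantization theory [18], with optimization error in place of distortion.

## Appendix B: Proof Details

### B.1 Two Standard Lemmas

**Lemma 1 (Descent).** *Let $\mathcal X\subseteq[0,1]^d$ be a box, let $x_0\in\mathcal X$, and let $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta\hat g_t)+r_t$. Suppose $\mathbb E\|\hat g_t\|^2\le V$ and $\mathbb E\|r_t\|^2\le\nu$, and suppose $r_t$ has mean zero given $x_t$ and $\hat g_t$. If $\eta=\sqrt{(1/T+\nu)/V}$, then every $y\in\mathcal X$ satisfies*

$$\frac1T\sum_{t<T}\mathbb E\langle\hat g_t,x_t-y\rangle\le\sqrt{V(1/T+\nu)}.$$

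*Proof.* Projection is nonexpansive, so

$$\mathbb E\|x_{t+1}-y\|^2\le\mathbb E\|x_t-y\|^2-2\eta\,\mathbb E\langle\hat g_t,x_t-y\rangle+\eta^2V+\nu.$$

Sum over $t$ and use $\|x_0-y\|\le1$. ∎

If $g\in\partial F(Qx)$, then $\langle g,x-y\rangle\ge F(Qx)-F(y)-h/2$. Lemma 1 therefore gives error $h/2+d^{1/2-1/p}/\sqrt T$ for a subgradient oracle on the grid. This is the comparison made in Section 5.

**Lemma 2 (Hiding).** *Let $F_0\ge0$ be a fixed function on $\mathcal C^d$. Let $F$ be a random member of $\mathcal F_p$ that always satisfies $F_\star\le-\Gamma<0$. Suppose $\Pr(F(z)\ne F_0(z))\le\pi$ for each $z\in\mathcal C^d$. Then $\mathcal E_p(\mathcal C,d,T)\ge\Gamma\,(1-(T+1)\pi)$.*

*Proof.* Fix the algorithm's random seed and answer its queries using $F_0$. This determines at most $T$ queries and one output, none of which depends on $F$. With probability at least $1-(T+1)\pi$, the function $F$ agrees with $F_0$ at all these points. The run on $F$ is then identical, and its error is at least $\Gamma$. The error is never negative, so averaging over the seed finishes the proof. ∎

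We also use Hoeffding's inequality. A sum of independent variables whose ranges have lengths $L_j$ exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/\sum_jL_j^2)$.

### B.2 Proof of Theorem 1

Fix one round, its iterate $x$ and its sample $f=f(\cdot;\xi)$. Fix a subgradient $g(z)$ of $f$ at every grid point, and write $m=p_*$.

Let $Z$ be the vertex drawn in Step 1. Let $Z^{(i)}$ be $Z$ with coordinate $i$ moved to the other endpoint of its cell. Put $D_i=D(Z,Z^{(i)})$ and $D=(D_i)_i$. Averaging over $I$ gives $\mathbb E\hat g=\mathbb ED$ and $\mathbb E\|\hat g\|^2=d\,\mathbb E\|D\|^2$.

**Second moment.** By (1), $D_i$ lies between $g_i(Z)$ and $g_i(Z^{(i)})$. The points $Z$ and $Z^{(i)}$ have the same law, so $\mathbb ED_i^2\le2\,\mathbb Eg_i(Z)^2$. Hence

$$\mathbb E\|\hat g\|^2\le V:=2d^{\,2-2/p}. \tag{3}$$

**Bias.** Let $B_i=1$ if $Z_i$ is the upper endpoint of its cell, and $B_i=-1$ otherwise. By (1),

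$$|g_i(Z)-D_i|=B_i\,(g_i(Z)-D_i).$$

The slope $D_i$ is independent of $B_i$, so $\mathbb E[B_iD_i]=0$. Setting $\zeta_i=\mathbb E[B_i\mid Z]$, we obtain

$$\mathbb E\|g(Z)-D\|_1=\mathbb E\langle\zeta,g(Z)\rangle\le\mathbb E\|\zeta\|_p . \tag{4}$$

Number the levels in the window of coordinate $i$ by $0,\dots,2n$. Level $k$ has probability $(v_k+v_{k+1})/2$, and on that event

$$\zeta_i=\frac{v_k-v_{k+1}}{v_k+v_{k+1}}.$$

This vanishes for $k=n$. For each other $k$, we have $\{v_k,v_{k+1}\}=\{(j-1)^m/S,\ j^m/S\}$ for some $1\le j\le n$. Level $k$ then has probability at most $j^m/S$, and $|\zeta_i|\le1-(1-1/j)^m\le m/j$.

Jensen's inequality gives $S\ge2n((n+1)/2)^m$. Therefore

$$\mathbb E|\zeta_i|^m\le\frac{2n\,m^m}S\le\Big(\frac{2m}{n+1}\Big)^m\le\big(2\sqrt{mh}\big)^m .$$

Moreover $\|\zeta\|_p\le e\|\zeta\|_m$. This is clear if $m=p$. If $m=\ln d$, it follows from $\|\zeta\|_\infty\le d^{1/m}\|\zeta\|_m$. So the right side of (4) is at most $2e\sqrt{mh}$.

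**Descent.** We have $\|Z-x\|_\infty\le2nh\le2\sqrt{mh}$. For every $y$ in the cube, it follows that

$$\begin{aligned}\langle\mathbb E\hat g,x-y\rangle&\ge\mathbb E\langle g(Z),Z-y\rangle-\mathbb E\|Z-x\|_p-\mathbb E\|g(Z)-D\|_1\\&\ge\mathbb Ef(Z)-f(y)-(2+2e)\sqrt{mh}.\end{aligned}$$

Average this and (3) over $\xi$, and let $y$ minimize $F$ on the cube. Lemma 1, with its step size, gives

$$\mathbb EF(\hat x)-F_\star\le\sqrt{V(1/T+\nu)}+(2+2e)\sqrt{mh}.$$

Without Step 5 we may take $\nu=0$. Step 5 adds variance at most $h^2/4$ in one coordinate, so in the grid-state variant we take $\nu=h^2/(4d)$. For $p=2$ this adds at most $\sqrt{V\nu}=h/\sqrt2\le\frac12\sqrt{mh}$. Since $2+2e+\frac12<8$, both claims follow. ∎

### B.3 Proof of Theorem 2

Put

$$m=\min\{p,\tfrac12\ln d,N\}\ge1,\qquad\delta=\sqrt{m/N},\qquad M=de^{-m}\ge\max\{e^{-p}d,\sqrt d\}.$$

We may assume $M\ge10N$. Otherwise, for small $c$, no $T\ge0$ satisfies the hypothesis.

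**A window with few levels.** Divide $[1/4,3/4]$ into $J=\lceil1/\delta\rceil$ open intervals of equal length. One of them contains at most $N/J\le\sqrt{mN}$ levels. Write it as $(x_\circ-2r,x_\circ+2r)$, where $r=1/(8J)\ge\delta/16$.

**A sorted norm.** Since $\sum_{i\le d}1/i>m$, there is a real $k>0$ with $\sum_{i=1}^d1/(k+i)=m$. Define the decreasing weights

$$\lambda_i=\frac1{m(k+i)},\qquad\sum_i\lambda_i=1.$$

Comparison with an integral gives $m\ge\ln\frac{k+d+1}{k+1}$. Consequently,

$$\lambda_1\le1/M,\qquad\lambda_1/\lambda_d\le e^m. \tag{5}$$

Let $\mathcal L$ be the set of linear forms $w\mapsto\sum_i\pm\lambda_{\sigma(i)}w_i$, over all signs and all permutations $\sigma$. Let $\Omega(w)=\max_{\Lambda\in\mathcal L}\Lambda(w)$. The maximum is attained by matching signs and giving larger weights to larger $|w_i|$. Jensen's inequality and (5) give

$$\Omega(w)\le(d\lambda_1)^{1/p}\|w\|_p\le e\|w\|_p.$$

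With $w=x-x_\circ\mathbf 1$, define the reference function

$$H(x)=\max\{\Omega(w),\,2\Omega(w)-r\}\ge0 .$$

Draw $s$ uniformly from $\{\pm1\}^d$ and set $Y=x_\circ\mathbf 1+s/4\in[0,1]^d$. For each grid point $z$ we construct an affine function $\ell_z\le H$, with $\ell_z(z)=H(z)$, that is very likely negative at $Y$.

Fix $z$ and put $w=z-x_\circ\mathbf 1$. Relabel the coordinates so that $|w_1|\ge\dots\ge|w_d|$. Let $\epsilon_i$ be the sign of $w_i$, taking $\epsilon_i=1$ if $w_i=0$.

**Case 1: $\Omega(w)>r$.** Take $\Lambda(u)=\sum_i\lambda_i\epsilon_iu_i$ and $\ell_z(x)=2\Lambda(x-x_\circ\mathbf 1)-r$. Then $\mathbb E\Lambda(s)=0$ and $\ell_z(Y)=\Lambda(s)/2-r$.

**Case 2: $\Omega(w)\le r$.** By Markov's inequality, the indices with $|w_i|<2r$ have total weight at least $1/2$. By the choice of the window, they form at most $\sqrt{mN}$ runs of consecutive indices on which $|w_i|$ is constant.

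Cut these runs further wherever $\lfloor\log_2(\lambda_1/\lambda_i)\rfloor$ changes. By (5), this makes at most $m/\ln2\le1.5\sqrt{mN}$ cuts. We obtain $n'\le2.5\sqrt{mN}$ runs, and within each run the weights differ by a factor of at most two. Also $n'\lambda_1\le2.5N/M\le1/4$.

Consider a run with total weight $\mu$, smallest weight $\underline\lambda$, and length $2L$ or $2L+1$. Then $\mu\le4L\underline\lambda+\lambda_1$. Summing over the runs gives

$$\sum_{\text{runs}}L\underline\lambda\ge\tfrac14\big(\tfrac12-\tfrac14\big)=\tfrac1{16}.$$

In each run, pair each of the first $L$ indices $i$ with $i+L$. We have $\lambda_i-\lambda_{i+L}=mL\lambda_i\lambda_{i+L}$. By Cauchy–Schwarz,

$$\sum_{\text{pairs }(i,j)}|\lambda_i-\lambda_j|\ge m\sum_{\text{runs}}(L\underline\lambda)^2\ge\frac m{256\,n'}\ge\frac\delta{640}. \tag{6}$$

Start from the form $\sum_i\lambda_i\epsilon_iu_i$. Exchange the two weights in a pair whenever doing so lowers the value at $u=s$, and call the resulting form $\Lambda$. Paired coordinates have equal $|w_i|$, so $\Lambda(w)=\Omega(w)$. Take $\ell_z(x)=\Lambda(x-x_\circ\mathbf 1)$, so that $\ell_z(Y)=\Lambda(s)/4$.

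If $\epsilon_is_i=\epsilon_js_j$, the pair $(i,j)$ contributes $\pm(\lambda_i+\lambda_j)$ to $\Lambda(s)$, with a fair sign. Otherwise it contributes $-|\lambda_i-\lambda_j|$. By (6), $\mathbb E\Lambda(s)\le-\delta/1280$.

**Concentration.** In both cases $\Lambda(s)$ is a sum of independent terms, one for each pair and one for each unpaired index. The squared lengths of their ranges sum to at most $8\sum_i\lambda_i^2\le8/M$.

Call $z$ *good* if $\ell_z(Y)\le-\Gamma$, where $\Gamma=\delta/10240$. In either case, $z$ is good whenever $\Lambda(s)\le\mathbb E\Lambda(s)+\delta/2560$. Hoeffding's inequality gives

$$\Pr(z\text{ is not good})\le\exp\Big(-\frac{\delta^2M}{5120^2}\Big)\le\exp\Big(-\frac M{5120^2N}\Big).$$

**The instance.** Define

$$F(x)=\frac1{2e}\max\Big\{-\Gamma,\ \max_{z\text{ good}}\ell_z(x)\Big\}.$$

Each $\ell_z$ is $2e$-Lipschitz, so $F\in\mathcal F_p$. Each $\ell_z$ lies below $H$ and touches it at $z$, so $F=H/(2e)$ at every good point. Finally, $F(Y)=-\Gamma/(2e)$.

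For $c\le5120^{-2}$, Lemma 2 with $F_0=H/(2e)$ gives error at least $\Gamma/(4e)$. Since $\delta\ge\min\{1,\sqrt{p_*/N}\}/\sqrt2$, the theorem follows. ∎

### B.4 Proof of Theorem 3: Upper Bound

Edge slopes yield an affine lower bound on $F$ over the whole cube. Its value at the iterate can be written using the generator of a birth–death chain, and averaging along that chain makes the losses telescope. We argue for a deterministic $F$. Under Assumption 1, apply (10) and (11) to each sample and average.

Fix $0<t_0<t_1$, to be chosen in terms of $\alpha$. Put $\rho=N^{-5/8}$ and $\theta=N^{-1/8}$. Asymptotic notation refers to $N\to\infty$, uniformly in $d$ and in the iterate. Note that $h=O(1/N)$.

**A scalar chain.** Fix $x\in[\rho,1-\rho]$ and let $u=x(1-x)\ge\rho/2$. Call a level $z$ *active* if $|z-x|<\theta u$. Active levels differ from $0$ and $1$. For large $N$, the level $Q(x)$ is active.

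Start a continuous-time chain $Z_t$ at $Q(x)$. At an active level $z$, let $h_+$ and $h_-$ be the lengths of the cells above and below. The chain moves

$$\text{one level up at rate }\frac{z(1-x)}{h_+},\qquad\text{one level down at rate }\frac{(1-z)x}{h_-}.$$

Inactive levels are absorbing. Write $\mathcal A$ for the generator.

At an active level the drift is exactly $z-x$. By uniform continuity and positivity of $\phi'$, the variance rate satisfies

$$z(1-x)h_++(1-z)xh_-\le2a_x,\qquad a_x:=\frac{(1+\epsilon_N)\,u}{N\phi'(x)},$$

for some nonnegative $\epsilon_N\to0$ that does not depend on $x$. Put $a=(1+\epsilon_N)K_+/N$, so that $a_x\le a$. At every level, $\mathcal A(z-x)^2\le2(z-x)^2+2a$. Grönwall's inequality gives

$$\mathbb E(Z_t-x)^2\le h^2e^{2t}+a(e^{2t}-1). \tag{7}$$

**Absorption is rare.** Let $\Phi(t,z)=\cosh\big(e^{-t}(z-x)/\sqrt{a_x}\big)$. Observe that $h/\sqrt{a_x}=O((uN)^{-1/2})=o(1)$.

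At an active level, $\partial_t\Phi$ cancels the drift term of $\mathcal A\Phi$. For large $N$, Taylor's theorem then gives

$$(\partial_t+\mathcal A)\Phi\le e^{-2t}e^{h/\sqrt{a_x}}\,\Phi\le2e^{-2t}\Phi .$$

At an inactive level the left side is nonpositive. Hence $\mathbb E\Phi(t,Z_t)\le e\,\Phi(0,Z_0)\le3$. Since $\theta u/\sqrt{a_x}$ is at least a constant multiple of $N^{1/16}$, for large $N$ and all $t\le t_1$ we get

$$\Pr(Z_t\text{ is inactive})\le\frac3{\cosh(e^{-t_1}\theta u/\sqrt{a_x})}\le N^{-2}. \tag{8}$$

**An affine lower bound.** Now let $x\in[\rho,1-\rho]^d$ and run these chains independently in the $d$ coordinates. From here on, $Z_t$ is the product chain and $\mathcal A$ is its generator.

Consider a grid point $z$ with subgradient $g=g(z)$. For an active coordinate $i$, let $D_i^+$ and $D_i^-$ be the upward and downward edge slopes. By (1), $D_i^-\le g_i\le D_i^+$. For $y_i\in[0,1]$ we have $y_i-z_i=y_i(1-z_i)-(1-y_i)z_i$, and so

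$$g_i(y_i-z_i)\ge y_i(1-z_i)D_i^--(1-y_i)z_iD_i^+ .$$

The right side is affine in $y_i$, with slope $G_i(z)=(1-z_i)D_i^-+z_iD_i^+$. At $y=x$, the sum of the right sides over the active coordinates equals $-d\,\mathcal AF(z)$.

Set $G_i(z)=0$ for inactive coordinates, and let $\beta(z)$ be the fraction of coordinates that are inactive. By Cauchy–Schwarz, they contribute at least $-\sqrt{\beta(z)}$ to $\langle g,y-z\rangle$. Thus, for all $y\in[0,1]^d$,

$$F(y)\ge F(z)-\mathcal AF(z)+\langle G(z),y-x\rangle-\sqrt{\beta(z)}. \tag{9}$$

**Averaging along the chain.** Draw an independent time $\tau\in[t_0,t_1]$ with density proportional to $e^{-t}$. Put $U(t)=\mathbb EF(Z_t)$, so that $U'(t)=\mathbb E\mathcal AF(Z_t)$. Then

$$\mathbb E\big[F(Z_\tau)-\mathcal AF(Z_\tau)\big]=\frac{e^{-t_0}U(t_0)-e^{-t_1}U(t_1)}{e^{-t_0}-e^{-t_1}}.$$

By (7) and the Lipschitz property, $e^{-t}|U(t)-F(x)|\le h+\sqrt{a(1-e^{-2t})}$. By (8), $\mathbb E\sqrt{\beta(Z_\tau)}\le1/N$. Taking expectations in (9) yields

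$$\langle\mathbb EG(Z_\tau),x-y\rangle\ge F(x)-F(y)-\Delta_N,\qquad\Delta_N=\frac{2h+\sqrt a\,(1+\sqrt{2t_0})}{e^{-t_0}-e^{-t_1}}+\frac1N. \tag{10}$$

Choose $t_0$ small and $t_1$ large. Then $\Delta_N\le(1+\alpha/2)\sqrt{K_+/N}$ for all large $N$.

**A two-query estimator.** Simulate $z=Z_\tau$, which requires no queries, and draw a uniform coordinate $I$. If $I$ is inactive, put $\hat g=0$. Otherwise put $\hat g=dD_I^+e_I$ with probability $z_I$, and $\hat g=dD_I^-e_I$ with probability $1-z_I$. Then $\mathbb E\hat g=\mathbb EG(Z_\tau)$.

The scalar chain has at most $N+1$ states. Its rates at active levels lie between positive constants that depend only on $\phi$ and $N$. So there is $\pi_0=\pi_0(\phi,\alpha,N)>0$ such that, at each time in $[t_0,t_1]$, every active level and each of its neighbors has probability at least $\pi_0$.

Let $z^{i\pm}$ be $z$ with coordinate $i$ moved one level up or down. Given $\tau$, the coordinates of $z$ are independent, so

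$$\mathbb E\big[\mathbf 1\{i\text{ active}\}\,g_i(z^{i\pm})^2\big]\le\pi_0^{-1}\,\mathbb Eg_i(z)^2 .$$

By (1), $(D_i^\pm)^2\le g_i(z)^2+g_i(z^{i\pm})^2$. Therefore

$$\mathbb E\|\hat g\|^2\le V:=2(1+\pi_0^{-1})\,d. \tag{11}$$

Apply Lemma 1 on $[\rho,1-\rho]^d$ with $\nu=0$, and return $Q(x_t)$ for a uniformly random $t$. By (10), the error is at most $\sqrt{V/T}+\Delta_N+\rho+h$. The last two terms are $o(N^{-1/2})$. Taking $T$ to be a large enough multiple of $d$ completes the proof. ∎

### B.5 Proof of Theorem 3: Lower Bound

Fix $\epsilon\in(0,1/4)$. Let $x_\circ\in(0,1)$ attain the maximum that defines $K_-$, and set

$$\mu=\min\{x_\circ,1-x_\circ\},\qquad\kappa=\frac{1-2\epsilon}{N\phi'(x_\circ)},\qquad a=\frac{\kappa\mu}2=\frac{(1-2\epsilon)K_-}N .$$

By continuity of $\phi'$, there is $\theta>0$, independent of $N$, such that for large $N$ every cell meeting $[x_\circ-\theta,x_\circ+\theta]$ has length at least $\kappa/(1-\epsilon)$. Define

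$$\omega(t)=(1-|t-x_\circ|/\theta)_+,\qquad\chi(t)=\int_0^t\omega.$$

Scalar functions and products of vectors act coordinatewise below.

Draw independent $Y_i\sim\mathrm{Bernoulli}(x_\circ)$ and put $s_i=(Y_i-x_\circ)/(1-\mu)$. Then $|s_i|\le1$, $\mathbb Es_i=0$ and $\mathbb E[s_iY_i]=\mu$.

**Tilted tangent planes.** The reference function is

$$R(x)=\sqrt{\|x-x_\circ\mathbf 1\|^2+a}.$$

It is convex, and for large $N$ it is at most $2$ on the cube. For a grid point $z$, let $\iota_z=1$ if $R(z)\le\sqrt a/\epsilon$, and $\iota_z=0$ otherwise. Define

$$\ell_z(x)=R(z)+\frac1{R(z)}\Big\langle z-x_\circ\mathbf 1-\frac\kappa2\,\iota_z\,\omega(z)s,\ x-z\Big\rangle .$$

The slope of $\ell_z$ has norm at most $L:=1+\kappa/(2\sqrt a)=1+o(1)$. Direct computation gives

$$\mathbb E\ell_z(Y)=\frac a{R(z)}\big(1-\iota_z\langle\omega(z),\mathbf 1\rangle\big).$$

If $\iota_z=0$, this is at most $\epsilon\sqrt a$. If $\iota_z=1$, the bracket is at most $\|z-x_\circ\mathbf 1\|_1/\theta\le R(z)/\theta$. The mean is then at most $a/\theta$, which is at most $\epsilon\sqrt a$ for large $N$.

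Put $\tau=\epsilon ah_{\min}^2$. Call $z$ *good* if

$$\ell_z(Y)\le2\epsilon\sqrt a\qquad\text{and}\qquad|\langle s,\chi(z)\rangle|\le\tau .$$

Both $\ell_z(Y)$ and $\langle s,\chi(z)\rangle$ are averages of $d$ independent terms that are bounded uniformly in $d$ and $z$. By Hoeffding's inequality, each $z$ fails to be good with probability at most $3e^{-2\gamma d}$, for some $\gamma=\gamma(\phi,\epsilon,N)>0$.

**The planes are consistent on good points.** We claim that $\ell_z(z')\le R(z')$ whenever $z$ and $z'$ are good. If $\iota_z=0$, this follows from convexity of $R$. So suppose $\iota_z=1$.

Write $w=z-x_\circ\mathbf 1$, $w'=z'-x_\circ\mathbf 1$, $u=z'-z$, $R=R(z)$ and $R'=R(z')$. Expanding the definitions gives

$$2R\,\big(R'-\ell_z(z')\big)=\|u\|^2-(R'-R)^2+\kappa\langle\omega(z)s,u\rangle . \tag{12}$$

*Suppose first that $\|u\|^2\le\tau$.* Every nonzero $|u_i|$ is at least $h_{\min}$, so $\|u\|_1\le\|u\|^2/h_{\min}$. Hence

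$$(R'-R)^2=\frac{\langle w+w',u\rangle^2}{(R+R')^2}\le\frac{\|u\|_1^2}a\le\frac{\|u\|^4}{ah_{\min}^2}\le\epsilon\|u\|^2 .$$

If $\omega(z_i)>0$ and $u_i\ne0$, then $|u_i|\ge\kappa/(1-\epsilon)$ by the choice of $\theta$. Thus $\kappa|\langle\omega(z)s,u\rangle|\le(1-\epsilon)\|u\|^2$, and (12) is nonnegative.

*Now suppose that $\|u\|^2>\tau$.* Put $P=\langle w,w'\rangle+a$. Then

$$R^2R'^2-P^2=\|w\|^2\|w'\|^2-\langle w,w'\rangle^2+a\|u\|^2\ge a\|u\|^2 .$$

Using $RR'\le2\sqrt a/\epsilon$, we get

$$\|u\|^2-(R'-R)^2=2(RR'-P)\ge\frac{R^2R'^2-P^2}{RR'}\ge\frac{\epsilon\sqrt a}2\|u\|^2 .$$

The function $\omega=\chi'$ is $(1/\theta)$-Lipschitz and both points are good, so

$$|\langle\omega(z)s,u\rangle|\le|\langle s,\chi(z')-\chi(z)\rangle|+\frac{\|u\|^2}{2\theta}\le\Big(2+\frac1{2\theta}\Big)\|u\|^2 .$$

Since $\kappa=o(\sqrt a)$, the expression (12) is again nonnegative for large $N$. This proves the claim.

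**The instance.** Define

$$F(x)=\frac1L\Big(\max\big\{0,\ \max_{z\text{ good}}\ell_z(x)\big\}-\sqrt a\Big)\in\mathcal F_2 .$$

By the claim, $F$ agrees with $F_0=(R-\sqrt a)/L\ge0$ at every good point. Also $F(Y)\le-(1-2\epsilon)\sqrt a/L$. For $T\le e^{\gamma d}$, Lemma 2 gives error at least

$$\big(1-6e^{-\gamma d}\big)\,\frac{(1-2\epsilon)^{3/2}}L\sqrt{K_-/N}.$$

Take $\epsilon$ small, then $N$ large, and then $d$ large. ∎

### B.6 Proof of Theorem 4

Draw $s$ uniformly from $\{\pm1\}^d$ and let $\Lambda(x)=\langle s,x-\frac12\mathbf 1\rangle$. Call a grid point $z$ *good* if $|\Lambda(z)|\le h_{\min}/32$. By Hoeffding's inequality, each grid point fails to be good with probability at most $2\exp(-dh_{\min}^2/512)$.

For good $z,z'$ and $u=z'-z$, we have

$$\langle s,u\rangle^2\le\frac{h_{\min}}{16}\|u\|_1\le\frac{\|u\|^2}{16}.$$

So $\Lambda$ is $\frac14$-Lipschitz on the good points. Its McShane extension

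$$\psi(x)=\min_{z\text{ good}}\big\{\Lambda(z)+\tfrac14\|x-z\|\big\}$$

is $\frac14$-Lipschitz on $\mathbb R^d$ and equals $\Lambda$ at every good point. If there are no good points, take $\psi=0$.

The function $F=\frac45(\psi-\Lambda)$ is 1-Lipschitz and vanishes at good points. Every convex combination $g$ of its Clarke subgradients satisfies $\|\frac54g+s\|\le\frac14$. With $y=(\mathbf 1+s)/2$, every good $z$ therefore satisfies

$$\langle g,z-y\rangle\ge\frac45\Big(\frac12-\frac1{32}-\frac14\Big)=\frac7{40}>\frac16 .$$

Run the algorithm on the zero function. With probability at least $1/2$, all its queries and its output are good. In that event its run on $F$ is identical, so its output on $F$ is good. Averaging over $s$ gives a fixed $s$ for which this event has probability at least $1/2$ over the algorithm's randomness. ∎
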